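# A cube-root iteration bound for moderately conditioned self-scaled conic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the alternative systems
$$Ax=0,\ x\in C \qquad\text{and}\qquad -A^{T}y\in C^*,$$
where $C$ is a self-scaled cone of rank $r$ with barrier parameter $\nu_C\ge r$. Vera, Rivera and Peña solve a well-posed pair in $O(\sqrt{\nu_C}\log(\nu_C\,\mathcal C(A)))$ interior-point iterations, where $\mathcal C(A)$ is Renegar's condition number.

Suppose that one of the systems has a strict solution, and let $\kappa$ be the least ratio of the largest to the smallest eigenvalue of such a solution $x$ or $-A^Ty$. We find a strict solution in $O((r\kappa)^{1/3})$ iterations if $\kappa\le\sqrt r$, and in $O(\sqrt r\log(2\kappa/\sqrt r))$ iterations otherwise. An iteration uses one Newton-type linear system and a bounded number of spectral decompositions, in exact arithmetic. The bound is never of larger order than the earlier one, and it is smaller by a power of $r$ when $\kappa\le r^{1/2-c}$ for a fixed $c>0$.

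As a consequence, $\ell_\infty$ regression in $\mathbb R^r$ and spectral-norm regression for symmetric $r\times r$ matrices can be solved to relative error $\varepsilon$ in $O(r^{1/3}(\varepsilon^{-1/3}+\log\log 3r))$ iterations. For $\ell_\infty$ regression this improves the known bound $\tilde O(r^{1/3}\varepsilon^{-2/3})$.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m<n$, and let $C\subseteq\mathbb R^n$ be a self-scaled cone. Our goal is a strict solution of one of the systems
$$Ax=0,\quad x\in C, \tag{1}$$
$$-A^Ty\in C^*. \tag{2}$$
As in [22], we are given a self-scaled barrier with parameter $\nu_C$ and a point $e$ at which its Hessian is the identity. In particular $C^*=C$. The rank $r$ of $C$ is at most $\nu_C$ [11].

Write $x\preceq x'$ for $x'-x\in C$. For a subspace $L\subseteq\mathbb R^n$ put
$$\kappa(L):=\min\{t:\ e\preceq x\preceq te\ \text{ for some }x\in L\},$$
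with $\kappa(L)=\infty$ if $L$ misses $\operatorname{int}C$. Let
$$\kappa=\kappa(A):=\min\{\kappa(\ker A),\ \kappa(\operatorname{range}A^T)\}.$$
The reciprocal of $\kappa(L)$ is the sigma measure of $L$ for the spectral norm (see [18]). We have $\kappa\le 1+\sqrt{\nu_C}\,\mathcal C(A)$ by Proposition 1.2 below.

Our main result, Theorem 3.1, is that a strict solution can be found, without knowing $\kappa$ or which system is feasible, in
$$O\big((r\kappa)^{1/3}\big)\ \text{ iterations if }\kappa\le\sqrt r,\qquad O\Big(\sqrt r\,\log\frac{2\kappa}{\sqrt r}\Big)\ \text{ iterations if }\sqrt r<\kappa<\infty. \tag{3}$$
Here an *iteration* solves one linear system with matrix $AWA^T$, where $W$ is positive definite, for at most two right-hand sides. It also uses a bounded number of spectral decompositions.

Theorem 3.3 of Vera, Rivera and Peña [22] gives $O(\sqrt{\nu_C}\log(\nu_C\,\mathcal C(A)))$ iterations. Three later lines of work are relevant.

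* *Other condition measures.* The number $\mathcal C(A)$ can be replaced by measures that depend only on $\ker A$ [2, 4, 18]. The resulting interior-point bounds keep the factor $\sqrt{\nu_C}$, as does the recent scheme in [16].
* *Better barriers.* The parameter $\nu_C$ can be replaced by $\tilde O(m)$ for polyhedral cones [13] and for the semidefinite cone [21]. This gives no gain when $m$ and $n-m$ are at least of order $r$.
* *Cube-root methods.* These began with Christiano et al. [7] and were extended to grouped least squares in [6]. For $\ell_\infty$ regression with $r$ residuals they need $\tilde O(r^{1/3}\varepsilon^{-2/3})$ linear systems [5] (see also [9]), and $r$ can be replaced by the number of unknowns [12]. Applied to $\min_{x\in L}\|x-e\|_\infty$, they solve our problem for $C=\mathbb R^r_+$ in $\tilde O(r^{1/3}\kappa^{2/3})$ iterations. This is the closest earlier result.

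(The long-step method in [23] has few outer iterations, but each one solves a nonlinear equation, so its count is of a different kind.)

For the orthant, (3) halves the exponent of $\kappa$. It extends the range in which $o(\sqrt r)$ iterations suffice from $\kappa\ll r^{1/4}$ to $\kappa\ll r^{1/2}$. For the semidefinite cone we know of no earlier bound of order $r^{1/2-c}$ valid for all $m$, even for bounded $\kappa$.

The improvement has two limits. When $\kappa\ge r^{1/2+c}$, the bound (3) has the classical order $\sqrt r\log\kappa$. When $m$ or $n-m$ is much smaller than $r$, the bounds in [12, 13, 21] can be better.

The method has two ingredients. The first is an inertial proximal iteration for a logarithmic barrier that is cut off away from the boundary. Inertial proximal steps go back to [1], and acceleration with Newton subproblems to [14, 5]. Paying for expensive steps with an energy is the idea behind width reduction in [7]. The cut-off barrier replaces the exponential weights of those methods, and lets the argument work for matrices and without logarithmic losses.

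The second ingredient is a rescaling between runs, in the spirit of [8, 19]. It reduces the squared norm of a solution $x\succeq e$ from as much as $r\kappa^2$ to $O(r\kappa)$, which accounts for the new exponent.

Section 2 states the two propositions on which the algorithm rests. Section 3 gives the algorithm, the main theorem and the application to regression. Sections 4 and 5 prove the two propositions.

We close this section by comparing $\kappa$ with $\mathcal C(A)$. Let $|\cdot|$ be the standard Euclidean norm and $\|A\|$ the corresponding operator norm. Then $\mathcal C(A)=\|A\|/\rho(A)\ge1$, where $\rho(A)=\max\{\rho_P(A),\rho_D(A)\}$ is the larger of the distances to infeasibility of (1) and (2).

**Proposition 1.1 (Renegar [20]; see [22, Prop. 1.1])** *The number $\rho_P(A)$ is the supremum of the radii of the balls about $0$ contained in $\{Ax: x\in C,\ |x|\le1\}$. The number $\rho_D(A)$ is the same supremum for $\{A^Ty:|y|\le 1\}+C^*$.*

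**Proposition 1.2** *If $\mathcal C(A)<\infty$, then $\kappa(A)\le1+\sqrt{\nu_C}\,\mathcal C(A)$.*

**Proof.** We have $|e|=\sqrt{\nu_C}$. The unit ball about $e$ is a Dikin ellipsoid, so $x\preceq|x|e$ for every $x$. Let $0<\rho<\rho(A)$ and $t:=\sqrt{\nu_C}\|A\|/\rho$.

If $\rho<\rho_P(A)$, there is $x\in C$ with $|x|\le1$ and $Ax=-Ae/t$. Then $e+tx\in\ker A$ lies between $e$ and $(1+t)e$.

If $\rho<\rho_D(A)$, there is $y$ with $|y|\le 1$ and $-A^Ty\succeq\rho e/\sqrt{\nu_C}$. Since also $-A^Ty\preceq\|A\|e$, we get $\kappa\le t$.

Now let $\rho\to\rho(A)$. □

## 2 Reformulation

A strict solution of (1) or (2) amounts to a point of $L\cap\operatorname{int}C$, with $L=\ker A$ or $L=\operatorname{range}A^T$. We therefore work with an arbitrary subspace $L$.

The cone $C$ is the cone of squares of a Euclidean Jordan algebra of rank $r$ with identity $e$ [10]. Each $x$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$, and we write $\phi(x):=\sum_i\phi(\lambda_i)c_i$ for a scalar function $\phi$.

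From now on $\langle x,s\rangle:=\operatorname{tr}(x\circ s)$ and $\|x\|:=\langle x,x\rangle^{1/2}$. The cone is self-dual for this inner product too. Put $\|x\|_\infty:=\max_i|\lambda_i|$.

The barrier $F(x):=-\ln\det x$ has gradient $-x^{-1}$. Let $H(x)$ be its Hessian and $\|d\|_x:=\langle d,H(x)d\rangle^{1/2}$. For a differentiable convex function $f$ put
$$D_f(u,x):=f(u)-f(x)-\langle\nabla f(x),u-x\rangle .$$
We also use the conjugate functions $\omega(t):=t-\ln(1+t)$ and $\omega_*(t):=-t-\ln(1-t)$. They satisfy $\omega(t)\le t^2/2$ for $t\ge0$ and $\omega_*(t)\le t^2$ for $0\le t\le1/2$.

The following facts are standard. See [10] for (a), [17, Sec. 3] for (b), [3] for (c), and [15, Sec. 4.1] for (d) and (e).

**Proposition 2.1** *Let $x\in\operatorname{int}C$.*

*(a) The map $H(x)^{1/2}$ is an automorphism of $C$. It sends $x$ to $e$ and changes $F$ by an additive constant.*

*(b) For $h\in C$, the function $u\mapsto\langle u^{-1},h\rangle$ is convex on $\operatorname{int}C$ and nonincreasing for $\preceq$.*

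*(c) If $\phi$ is convex and continuously differentiable on $(0,\infty)$, then $u\mapsto\operatorname{tr}\phi(u)$ is convex on $\operatorname{int}C$, with gradient $\phi'(u)$.*

*(d) If $x+d\in\operatorname{int}C$, then $D_F(x+d,x)\ge\omega(\|d\|_x)$. If $\|d\|_x<1$, then $x+d\in\operatorname{int}C$ and $D_F(x+d,x)\le\omega_*(\|d\|_x)$.*

*(e) Consider $F$ plus a linear function, restricted to an affine space. A Newton step from a point with Newton decrement $\lambda<1$ stays in $\operatorname{int}C$ and leaves a decrement of at most $\lambda^2/(1-\lambda)^2$.*

By (a), the eigenvalues of $H(x)^{1/2}h$ have sum $\langle x^{-1},h\rangle$ and sum of squares $\|h\|_x^2$. Hence
$$0\preceq h\preceq cx\ \Longrightarrow\ \|h\|_x^2\le c\,\langle x^{-1},h\rangle, \tag{4}$$
and
$$\|h\|_x\le\langle x^{-1},h\rangle\ \ (h\in C),\qquad |\langle x^{-1},d\rangle|\le\sqrt r\,\|d\|_x\ \ (d\in\mathbb R^n). \tag{5}$$

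The algorithm maintains a scaling point $w\in e+L$ with $w\succeq e/4$. It drives down $\langle w^{-1},h\rangle$ for an unknown solution $h\preceq e$, and by (4) this makes $h$ short in the norm $\|\cdot\|_w$. The next proposition is our main tool. Its first inequality improves the scaling. Its second shows that the procedure must succeed once a short solution exists.

**Proposition 2.2** *Let $w\in\operatorname{int}C$, let $1\le E\le r$, and let $N\ge9E$ be an integer. Within $1000N$ iterations, the procedure `Inertia`$(L,w,E,N)$ either finds a point of $L\cap\operatorname{int}C$, or returns $\bar x\in\operatorname{int}C$ and $\bar\eta\in(0,3]$ with $\bar x-\bar\eta w\in L$. In the second case,*
$$\langle\bar x^{-1},h\rangle\le\frac1{16}\langle w^{-1},h\rangle+\frac{7r}{N\sqrt E}\,\|h\|_w\qquad\text{for all }h\in L\cap C, \tag{6}$$
*and*
$$\|d\|_w^2\ge\frac{N^2E}{80}\qquad\text{for all }d\in C\text{ with }d+w\in L. \tag{7}$$

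**Proof.** See Section 4. □

For large $\kappa$ we also need a piece of ordinary short-step path following.

**Proposition 2.3** *Let $w\in\operatorname{int}C$. In $\lceil17\sqrt r\rceil$ iterations one can find $x\in(w+L)\cap\operatorname{int}C$ such that $\langle x^{-1},h\rangle\le\frac17\langle w^{-1},h\rangle$ for all $h\in L\cap C$.*

**Proof.** See Section 5. □

## 3 Solving the conic pair via an inertial algorithm

**Theorem 3.1** *Let $C$ be self-scaled of rank $r$, and suppose that (1) or (2) has a strict solution. Run Algorithm `IR` below on $\ker A$ and on $\operatorname{range}A^T$, alternating their iterations. With $\kappa=\kappa(A)$, a strict solution is found within*
$$O\big((r\kappa)^{1/3}\big)\ \text{ iterations if }\kappa\le\sqrt r,\qquad O\Big(\sqrt r\,\log\frac{2\kappa}{\sqrt r}\Big)\ \text{ iterations if }\kappa>\sqrt r .$$
*The implied constants are absolute. In particular, $O(\sqrt{\nu_C}\log(2\,\mathcal C(A)))$ iterations suffice for every well-posed $A$.*

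The bound in terms of $\mathcal C(A)$ is only a by-product, since first-order methods are also fast when $\mathcal C(A)$ is small. However, $\kappa$ can be small while $\mathcal C(A)$ is not. For example, let $C=\mathbb R^n_+$ and let the rows of $A$ be an orthonormal basis of $e^\perp$. Then $\kappa=1$, whereas Proposition 1.1 gives $\mathcal C(A)\ge\sqrt n$.

### 3.1 The algorithm

**Algorithm `IR`$(L)$**

(i) Set $w_0:=e$ and $j:=0$.

(ii) Set $E_j:=\big(r\min\{2^j,\sqrt r\}\big)^{1/3}$ and $N_j:=\lceil256E_j\rceil$.

(iii) Run `Inertia`$(L,w_j,E_j,N_j)$. If it finds a point of $L\cap\operatorname{int}C$, `HALT` and return that point. Otherwise let $\bar x,\bar\eta$ be its output.

(iv) If $2^j\le\sqrt r$, set $w_{j+1}:=(\bar x+e)/(1+\bar\eta)$. Otherwise obtain $x$ from Proposition 2.3 with $w=w_j$, and set $w_{j+1}:=(x+e)/2$.

(v) Increase $j$ by one and go to (ii).

Since $1\le E_j\le\sqrt r$, Proposition 2.2 applies in every phase. Proposition 2.3 is used only when $E_j=\sqrt r$. Thus phase $j$ takes $O(E_j)$ iterations.

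**Proof of Theorem 3.1.** We show that, for any subspace $L$ with $\kappa=\kappa(L)<\infty$, Algorithm `IR`$(L)$ halts within the stated number of iterations. Alternating two runs at most doubles the count.

Fix $h\in L$ with $e/\kappa\preceq h\preceq e$, and let $\Phi(x):=\langle x^{-1},h\rangle$. We claim that at the start of phase $j$,
$$w_j\in e+L,\qquad w_j\succeq e/4,\qquad \Phi(w_j)\le r2^{-j}. \tag{8}$$
This holds for $j=0$. If it holds for $j$, then $h\preceq4w_j$, so (4) gives
$$\|h\|_{w_j}^2\le4r2^{-j}. \tag{9}$$

Suppose that phase $j$ does not halt. Both updates in step (iv) preserve the first two conditions in (8), the first update because $\bar x\in\bar\eta e+L$ and $0<\bar\eta\le3$.

If $2^j\le\sqrt r$, then $w_{j+1}\succeq\bar x/4$ and $N_j\sqrt{E_j}\ge256\sqrt{r2^j}$. Proposition 2.1(b), (6) and (9) give
$$\Phi(w_{j+1})\le4\Phi(\bar x)\le\frac{r2^{-j}}4+\frac{28r\cdot2\sqrt{r2^{-j}}}{256\sqrt{r2^j}}=\Big(\frac14+\frac7{32}\Big)r2^{-j}\le r2^{-j-1}.$$
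If $2^j>\sqrt r$, then $\Phi(w_{j+1})\le2\Phi(x)\le\frac27\Phi(w_j)$. This proves (8).

Now let $d:=\kappa h-e$. Then $d\in C$ and $d+w_j\in L$. The images of $d$ and $e$ under $H(w_j)^{1/2}$ lie in $C$, so their inner product is nonnegative. Hence $\|d\|_{w_j}\le\|d+e\|_{w_j}=\kappa\|h\|_{w_j}$.

If phase $j$ does not halt, (7) and (9) therefore give $256^2E_j^3/80\le4\kappa^2r2^{-j}$. In particular,
$$2^j\min\{2^j,\sqrt r\}<\kappa^2. \tag{10}$$

Suppose $\kappa\le\sqrt r$. Then (10) fails for the first $j$ with $2^j\ge\kappa$. The phases up to that one cost
$$\sum_{i\le j}O\big((r2^i)^{1/3}\big)=O\big((r\kappa)^{1/3}\big).$$

Suppose $\kappa>\sqrt r$. Then (10) fails for the first $j$ with $2^j\ge\kappa^2/\sqrt r$. The phases with $2^i\le\sqrt r$ cost $O(\sqrt r)$ in total. There are at most $2+\log_2(\kappa^2/r)$ further phases, and each costs $O(\sqrt r)$.

Finally, Proposition 1.2 gives $\kappa\le2\sqrt{\nu_C}\,\mathcal C(A)$. The last assertion follows because $\sqrt r\ln\sqrt{\nu_C/r}\le\sqrt{\nu_C}$. □

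The second bound in (3) is itself $O((r\kappa)^{1/3})$. So `IR`$(L)$ halts within $O((r\kappa(L))^{1/3})$ iterations for every finite value of $\kappa(L)$.

### 3.2 Regression in the spectral norm

The next result covers $\ell_\infty$ regression when $C=\mathbb R^r_+$, and spectral-norm regression when $C$ is the cone of positive semidefinite $r\times r$ matrices.

**Corollary 3.2** *Let $b$ be an element and $M$ a subspace of a Euclidean Jordan algebra of rank $r$, and let $0<\varepsilon\le1$. A point $x\in b+M$ with*
$$\|x\|_\infty\le(1+\varepsilon)\min_{x'\in b+M}\|x'\|_\infty$$
*can be found in $O\big(r^{1/3}(\varepsilon^{-1/3}+\log\log3r)\big)$ iterations.*

**Proof.** Let $t^*$ be the minimum, and let $x_0$ minimize $\|\cdot\|$ on $b+M$. We may assume $x_0\neq0$. We maintain a lower bound $t_-\le t^*$ and a point of $b+M$ of value at most $t_+$. Initially $t_-=\|x_0\|/\sqrt r$ and $t_+=\|x_0\|$.

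While $t_+>(1+\varepsilon)t_-$, put $\gamma:=(t_+/t_-)^{1/3}$ and $t:=t_+/\gamma$. Consider the cone $C\times C$, of rank $2r$, and the subspace
$$L:=\{(\sigma te+x,\ \sigma te-x):\ \sigma\in\mathbb R,\ x\in\sigma b+M\}.$$
A point of $L$ in the interior of $C\times C$ has $\sigma>0$ and $\|x/\sigma\|_\infty<t$. Conversely, if $t^*\le t/\gamma$, then
$$\kappa(L)\le\frac{\gamma+1}{\gamma-1}\le1+\frac2{\ln\gamma}.$$

Run `IR`$(L)$ for the $O(r^{1/3}(1+2/\ln\gamma)^{1/3})$ iterations that suffice in that case. If it succeeds, set $t_+:=t$. Otherwise set $t_-:=t/\gamma$. Either way $\ln\gamma$ is multiplied by $2/3$.

There are $O(\log\log3r)$ rounds with $\ln\gamma\ge1$, each of cost $O(r^{1/3})$. The costs of the other rounds are bounded by a geometric series. Its sum is $O((r/\varepsilon)^{1/3})$, because $3\ln\gamma>\ln(1+\varepsilon)$ in every round. □

### 3.3 Numerical considerations

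Every iteration projects at most two vectors onto $L$ in the norm of a quadratic form. The form is $H(x)$ in Proposition 2.3 and $H(w)+H(x)$ in Proposition 2.2, with $w,x\in\operatorname{int}C$. If $W$ is its matrix, the projection requires a system with matrix $AW^{-1}A^T$ for $L=\ker A$, or $AWA^T$ for $L=\operatorname{range}A^T$. Dependent rows of $A$ can be deleted beforehand.

After scaling $w$ to $e$, the second form becomes $I+H(x)$. This operator is diagonal in the Peirce decomposition of $x$, with entries $1+1/(\lambda_i\lambda_j)$. Thus $W$ and $W^{-1}$ are explicit, as in a standard interior-point iteration.

We have not optimized the constants. Unlike [22], we do not bound the condition numbers of these linear systems.

## 4 Proof of Proposition 2.2

Let $T:=H(w)^{1/2}$. By Proposition 2.1(a), $\langle(Tx)^{-1},Th\rangle=\langle x^{-1},h\rangle$ and $\|Th\|=\|h\|_w$. We may therefore work with $TL$ and map the output back by $T^{-1}$. So assume $w=e$.

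### 4.1 The procedure

Let $\beta(t):=t-1-\ln t$ for $0<t\le1$, and $\beta(t):=0$ for $t\ge1$. Put
$$\psi(t):=\beta(t)+\frac Er\,\beta(t/32).$$
The function $\psi$ is nonnegative, convex and continuously differentiable, and
$$-\psi'(t)=\Big(\frac1t-1\Big)_++\frac Er\Big(\frac1t-\frac1{32}\Big)_+. \tag{11}$$

We add one coordinate and write $\vec x=(x,\tau)\in\mathbb R^n\times\mathbb R$, with the product inner product. Define the subspace
$$S:=\{(x,\sqrt E\,\eta):\ x-\eta e\in L\}.$$
On $\operatorname{int}C\times\mathbb R$ define
$$U(\vec x):=\operatorname{tr}\psi(x)+\tfrac12(\tau+\sqrt E)^2,\qquad G(\vec x):=U(\vec x)+\tfrac12\|\vec x\|^2,$$
and let both functions be $+\infty$ elsewhere.

The procedure simulates a particle moving in $S$ under the potential $U$. The first term of $\psi$ keeps it inside the cone, and the second pushes small eigenvalues up. The last term of $U$ pulls $\eta$ toward negative values.

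The map $t\mapsto t+\psi'(t)$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, and it is inverted by solving an equation of degree at most two. Hence $\nabla G$ is a bijection onto $\mathbb R^n\times\mathbb R$, and evaluating its inverse takes one spectral decomposition.

For $\vec x=(x,\tau)$ and $\vec d=(d,\sigma)$ let
$$Q_{\vec x}\,\vec d:=\vec d+(H(x)d,0),\qquad \|\vec d\|_{\vec x}^2:=\langle\vec d,Q_{\vec x}\vec d\rangle=\|\vec d\|^2+\|d\|_x^2.$$
Finally, let $\delta:=\sqrt{E/(4N)}\le1/2$.

**Procedure `Inertia`$(L,e,E,N)$**

(i) Set $\vec u_0:=(e,\sqrt E)$, $\vec v_0:=0$, $\vec\pi:=0$ and $k:=1$.

(ii) Set $\vec y_k:=\vec u_{k-1}+\vec v_{k-1}$.

(iii) Compute $\vec x:=(\nabla G)^{-1}(\vec y_k+\vec\pi)$. Let $\vec u$ minimize $\|\vec u-\vec x\|_{\vec x}$ over $S$, and let $\lambda$ be the minimum.

(iv) If $\lambda>\delta$, add $\frac{\delta}{4\lambda}Q_{\vec x}(\vec u-\vec x)$ to $\vec\pi$ and go to (iii).

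(v) Set $(\vec x_k,\vec u_k,\vec\pi_k):=(\vec x,\vec u,\vec\pi)$ and $\vec v_k:=\vec x_k-\vec u_{k-1}$. Write $\vec u_k=(u_k,\sqrt E\,\eta_k)$. If $\eta_k\le0$, `HALT` and return $u_k-\eta_ke$.

(vi) If $k<N$, increase $k$ by one and go to (ii), keeping $\vec\pi$. Otherwise return
$$\bar x:=\frac1N\sum_{k=1}^Nu_k,\qquad \bar\eta:=\frac1N\sum_{k=1}^N\eta_k.$$

Each execution of (iii) is one iteration: one projects $x$ and $e$ onto $L$ and then minimizes a quadratic in $\eta$.

The optimality condition for $\vec u$ is $Q_{\vec x}(\vec u-\vec x)\in S^\perp$, so $\vec\pi\in S^\perp$ throughout. Write $\vec x_k=(x_k,\tau_k)$. Since $\|\vec u_k-\vec x_k\|_{\vec x_k}\le\delta\le1/2$, we have
$$u_k\succeq x_k/2,\qquad\|\vec u_k-\vec x_k\|\le\delta. \tag{12}$$
In particular $u_k\in\operatorname{int}C$, and a point returned in step (v) lies in $L\cap\operatorname{int}C$.

### 4.2 The inner loop

The function $G$ is not twice differentiable, but it obeys bounds like those of a self-concordant function.

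**Lemma 4.1** *Let $\vec x\in\operatorname{int}C\times\mathbb R$. For every $\vec d$,*
$$D_G(\vec x+\vec d,\vec x)\ge\max\Big\{\tfrac12\|\vec d\|^2,\ \omega\big(\|\vec d\|_{\vec x}/\sqrt2\big)\Big\}.$$
*If $\|\vec d\|_{\vec x}\le1/2$, then $D_G(\vec x+\vec d,\vec x)\le2\|\vec d\|_{\vec x}^2$.*

**Proof.** Since $E\le r$, formula (11) gives $\max\{1,t^{-2}\}\le1+\psi''(t)\le1+2t^{-2}$ for $t\neq1,32$. Regard $F$ as a function of $\vec x$. By Proposition 2.1(c), the three functions
$$G-\tfrac12\|\cdot\|^2,\qquad G-F,\qquad 2F+\|\cdot\|^2-G$$
are convex. Hence, at the pair $(\vec x+\vec d,\vec x)$,
$$\max\{\tfrac12\|\vec d\|^2,\ D_F\}\le D_G\le2D_F+\|\vec d\|^2.$$
Now apply Proposition 2.1(d). For the lower bound, use $\omega(t)\le t^2/2$ and $\max\{\|\vec d\|,\|d\|_x\}\ge\|\vec d\|_{\vec x}/\sqrt2$. □

Steps (iii) and (iv) form a damped Newton-type ascent in $\vec\pi$ for the function
$$\Lambda(\vec y,\vec\pi):=\min_{\vec x}\Big\{U(\vec x)+\tfrac12\|\vec x-\vec y\|^2-\langle\vec\pi,\vec x\rangle\Big\}=\tfrac12\|\vec y\|^2-G^*(\vec y+\vec\pi),$$
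where $G^*$ is the convex conjugate of $G$. The minimizer is $\vec x=(\nabla G)^{-1}(\vec y+\vec\pi)$. The expression in braces is jointly convex in $(\vec x,\vec y)$, so $\Lambda$ is convex in $\vec y$. Its gradient in $\vec y$ is $\vec y-\vec x$.

As a function of $\vec x$, the expression in braces differs from $G$ by an affine function. Therefore, for $\vec\pi\in S^\perp$ and every $\vec u\in S$,
$$U(\vec u)+\tfrac12\|\vec u-\vec y\|^2=\Lambda(\vec y,\vec\pi)+D_G(\vec u,\vec x). \tag{13}$$

**Lemma 4.2** *Each update in step (iv) increases $\Lambda(\vec y_k,\vec\pi)$ by at least $\delta^2/8$.*

**Proof.** Let $\vec p:=\vec y_k+\vec\pi=\nabla G(\vec x)$, and let $\vec q$ be the increment of $\vec\pi$. In the norm dual to $\|\cdot\|_{\vec x}$, the vector $\vec q$ has length $\delta/4$. By Lemma 4.1,
$$G^*(\vec p+\vec q)-G^*(\vec p)-\langle\vec x,\vec q\rangle=\sup_{\vec d}\big\{\langle\vec q,\vec d\rangle-D_G(\vec x+\vec d,\vec x)\big\}\le\omega_*\Big(\frac{\sqrt2\,\delta}4\Big)\le\frac{\delta^2}8 .$$
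Since $\vec q\in S^\perp$ and $\lambda>\delta$, we have $\langle\vec x,\vec q\rangle=\langle\vec x-\vec u,\vec q\rangle=-\delta\lambda/4\le-\delta^2/4$. So $G^*$ drops by at least $\delta^2/8$. □

By (13) with $\vec u=\vec u_{k-1}$, the function $\Lambda(\vec y_k,\cdot)$ is bounded above on $S^\perp$. Every inner loop therefore ends.

### 4.3 Energy and the number of iterations

Let $K\le N$ be the last value of $k$, and put
$$V_k:=U(\vec u_k)+\tfrac12\|\vec v_k\|^2,\qquad \ell_k:=\Lambda(\vec y_k,\vec\pi_k),\qquad\vec a_k:=\vec u_k-\vec y_k.$$

**Lemma 4.3** *For $0\le k\le K$,*
$$V_k+\tfrac12\sum_{i=1}^k\|\vec a_i\|^2\le5E.$$
*Moreover $\ell_k\le5E$ for $1\le k\le K$.*

**Proof.** Apply (13) at $(\vec y_k,\vec\pi_k)$, first with $\vec u=\vec u_k$ and then with $\vec u=\vec u_{k-1}$. Lemma 4.1 gives
$$U(\vec u_k)+\tfrac12\|\vec a_k\|^2\le\ell_k+2\delta^2,\qquad V_{k-1}\ge\ell_k+\tfrac12\|\vec v_k\|^2.$$
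Hence $\ell_k\le V_{k-1}$ and $V_k+\frac12\|\vec a_k\|^2\le V_{k-1}+2\delta^2$. The lemma follows by summation, because
$$V_0=E\,\beta(1/32)+2E\le\tfrac92E\qquad\text{and}\qquad2N\delta^2=\tfrac12E.\qquad\square$$

A single inner loop may be long. Since $\vec\pi$ is carried from one loop to the next, their total length is also controlled by the energy.

**Lemma 4.4** *Step (iii) is executed at most $1000N$ times.*

**Proof.** Put $\vec\pi_0:=0$. The increase of $\Lambda$ during the $k$-th inner loop is $\Delta_k:=\ell_k-\Lambda(\vec y_k,\vec\pi_{k-1})$. Since $U\ge0$, we have $\Delta_1\le\ell_1$.

Let $\vec g_k:=\vec y_k-\vec x_k=\vec v_{k-1}-\vec v_k$. This is the gradient of $\Lambda(\cdot,\vec\pi_k)$ at $\vec y_k$. Also $\vec y_{k+1}-\vec y_k=\vec v_k+\vec a_k$. Convexity in $\vec y$ gives, for $1\le k<K$,
$$\Delta_{k+1}\le\ell_{k+1}-\ell_k-\langle\vec g_k,\vec v_k\rangle-\langle\vec g_k,\vec a_k\rangle.$$
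For the last two terms,
$$-\langle\vec g_k,\vec v_k\rangle=\tfrac12\|\vec v_k\|^2-\tfrac12\|\vec v_{k-1}\|^2+\tfrac12\|\vec g_k\|^2,\qquad-\langle\vec g_k,\vec a_k\rangle\le\tfrac12\|\vec g_k\|^2+\tfrac12\|\vec a_k\|^2.$$
By (12), $\|\vec g_k+\vec a_k\|\le\delta$, so $\|\vec g_k\|^2\le2\|\vec a_k\|^2+2\delta^2$. Summing and using Lemma 4.3, we obtain
$$\sum_{k=1}^K\Delta_k\le\ell_K+\Big(\tfrac12\|\vec v_{K-1}\|^2+\tfrac52\sum_{k=1}^{K-1}\|\vec a_k\|^2\Big)+2N\delta^2\le5E+25E+\tfrac12E\le31E.$$
By Lemma 4.2 there are at most $248E/\delta^2=992N$ updates in step (iv). Step (iii) is executed $K\le N$ further times. □

### 4.4 Proof of (6) and (7)

Suppose that the procedure does not halt in step (v). Then $K=N$ and every $\eta_k$ is positive.

Lemma 4.3 gives $\frac E2(\eta_k+1)^2\le5E$, so $\eta_k\le3$. Thus $\bar\eta\in(0,3]$, $\bar x\in\operatorname{int}C$ and $\bar x-\bar\eta e\in L$. The same lemma gives $\|\vec v_N\|\le\sqrt{10E}$.

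The identity $\nabla G(\vec x_k)=\vec y_k+\vec\pi_k$ can be rewritten as
$$\vec v_k-\vec v_{k-1}=-\nabla U(\vec x_k)+\vec\pi_k.$$
Put $z_k:=-\psi'(x_k)\in C$, so that $-\nabla U(\vec x_k)=(z_k,-\tau_k-\sqrt E)$. Sum over $k$ and use $\vec\pi_k\in S^\perp$. For every $(\xi,\sigma)\in S$ we get
$$\sum_{k=1}^N\Big(\langle z_k,\xi\rangle-\sigma(\tau_k+\sqrt E)\Big)=\langle\vec v_N,(\xi,\sigma)\rangle\le\sqrt{10E}\,\sqrt{\|\xi\|^2+\sigma^2}. \tag{14}$$

To prove (6), let $h\in L\cap C$, so that $(h,0)\in S$. Formula (11) shows that $x_k^{-1}\preceq\frac1{32}e+\frac rEz_k$. By Proposition 2.1(b), (12) and (14),
$$\langle\bar x^{-1},h\rangle\le\frac1N\sum_{k=1}^N\langle u_k^{-1},h\rangle\le\frac2N\sum_{k=1}^N\langle x_k^{-1},h\rangle\le\frac1{16}\langle e,h\rangle+\frac{2\sqrt{10}\,r}{N\sqrt E}\,\|h\|.$$
Since $2\sqrt{10}<7$, this gives (6).

To prove (7), let $d\in C$ with $d+e\in L$, so that $(d,-\sqrt E)\in S$. By (12) and $\eta_k>0$ we have $\tau_k\ge-1/2$. As $E\ge1$, it follows that $\tau_k+\sqrt E\ge\sqrt E/2$. Also $\langle z_k,d\rangle\ge0$. Hence (14) yields
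$$\tfrac12NE\le\sqrt{10E}\,\sqrt{\|d\|^2+E}.$$
Therefore $\|d\|^2\ge E(N^2/40-1)\ge N^2E/80$, because $N\ge9$. Together with Lemma 4.4, this proves Proposition 2.2. □

## 5 Proof of Proposition 2.3

This is the usual auxiliary path (see [15, Sec. 4.2]). We follow the minimizers of $F(x)+\theta\langle w^{-1},x\rangle$ on $w+L$ as $\theta$ decreases from $1$. The Newton decrement is
$$\lambda(x,\theta)=\max\{\langle x^{-1}-\theta w^{-1},d\rangle:\ d\in L,\ \|d\|_x\le1\},$$
and $\lambda(w,1)=0$.

Let $\gamma:=1/(8\sqrt r)$. If $\lambda(x,\theta)\le1/8$, then (5) gives
$$\lambda(x,(1-\gamma)\theta)\le(1-\gamma)\lambda(x,\theta)+\gamma\sqrt r\le\tfrac14.$$
By Proposition 2.1(e), one Newton step for the parameter $(1-\gamma)\theta$ brings the decrement back to at most $1/9$.

After $\lceil17\sqrt r\rceil$ such steps, $\theta\le1/8$ and $\lambda(x,\theta)\le1/8$. For $h\in L\cap C$, the definition of $\lambda$ and (5) then give
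$$\langle x^{-1},h\rangle\le\tfrac18\langle w^{-1},h\rangle+\tfrac18\|h\|_x\le\tfrac18\langle w^{-1},h\rangle+\tfrac18\langle x^{-1},h\rangle.$$
Rearranging proves the proposition. □
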